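# Learning Theory for Kernel Bilevel Optimization over All Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization can be used to learn the loss with which a model is trained. Existing guarantees for *Kernel Bilevel Optimization* (KBO) require this loss to vary in a smooth family with finitely many parameters, and their constants depend on the family. We let the outer variable range over *all* convex Lipschitz margin or residual losses. The resulting problem is learnable for every bounded kernel, and its minimax rate with $n$ inner and $m$ outer samples is $n^{-3/7}+m^{-1/2}$. If the derivatives of the losses are uniformly $\alpha$-Hölder, the inner rate becomes $n^{-3/(7-5\alpha)}$ for $\alpha<1/5$ and $n^{-1/2}$ for $\alpha>1/5$. The plug-in estimator attains these rates without logarithmic factors. For smooth parametric families of such losses, we also bound the gradient error independently of the number of parameters.

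## 1 Introduction

The choice of a training loss is a bilevel problem: an *inner* problem fits a model with a candidate loss, and an *outer* problem scores the fit on the task of interest. The question of a best convex loss has been raised in classification [15] and in linear regression [8], and losses are learned by bilevel methods in practice [12]. Its statistical cost, however, falls outside the generalization theory of bilevel optimization, which began with finite-dimensional variables at both levels [2].

El Khoury, Pauwels, Vaiter and Arbel [5] made the inner level nonparametric by placing it in a *Reproducing Kernel Hilbert Space* (RKHS). They proved that the value function and its gradient are estimated uniformly at the rate $C(n^{-1/2}+m^{-1/2})$. Their outer variable lies in a compact set $\Omega\subset\mathbb R^d$, their losses are $C^3$, and $C$ depends on $d$, on $\Omega$ and on the derivatives of the losses. Later work treats unregularized and neural inner problems, with squared losses and again a compact finite-dimensional outer variable [6, 7]. These results do not say what happens as the family of losses grows to contain every convex shape.

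We answer this question by taking the loss itself as the outer variable. Given a class $\Phi$ of convex functions on $\mathbb R$ and an RKHS $\mathcal H$, we study

$$
\min_{\phi\in\Phi}\ \mathcal F(\phi):=L_{out}(h^\star_\phi)\quad\text{s.t.}\quad h^\star_\phi=\arg\min_{h\in\mathcal H}L_{in}(\phi,h).\tag{KBO}
$$

**Contributions.** We determine the minimax rate of (KBO) over all convex Lipschitz losses. Each inner solution can be estimated at the rate $n^{-1/2}$, but the optimal rate for estimating all of them, or for selecting the best one, is $n^{-3/7}$. We then locate the smoothness at which the parametric rate returns: a Hölder exponent of $1/5$ for $\phi'$. The upper bounds rest on a sharp *entropy estimate for the set of inner solutions*, valid for every kernel and distribution under our assumptions. The same estimate removes the dependence on $d$ and $\Omega$ from the gradient bound of [5], for margin and residual losses with bounded derivatives. The lower bounds apply to every estimator.

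**Organization of the paper.** Section 2 sets up the problem. Section 3 introduces the plug-in estimator, discusses earlier results and states the entropy estimate. Section 4 gives the main theorems, outlines their proofs and treats gradient descent. Complete proofs are in the appendices.

## 2 Kernel bilevel optimization over losses

### 2.1 Problem formulation

Let $K$ be the kernel of $\mathcal H$, defined on a Borel set $\mathcal X\subset\mathbb R^p$. Labels are pairs $y=(s,b)\in\mathcal Y$. For distributions $\mathbb P$ and $\mathbb Q$ on $\mathcal X\times\mathcal Y$, set

$$
L_{out}(h)=\mathbb E_{\mathbb Q}[\ell_{out}(h(x),y)],\qquad L_{in}(\phi,h)=\mathbb E_{\mathbb P}[\phi(s\,h(x)-b)]+\frac\lambda2\|h\|_{\mathcal H}^2 .
$$

Let $\Phi_0$ be the set of all convex $1$-Lipschitz functions on $\mathbb R$. Fix $M\ge1$ and, for $0<\alpha\le1$, define

$$
\Phi_\alpha=\{\phi\in\Phi_0\cap C^1:\ |\phi'(t)-\phi'(t')|\le M|t-t'|^\alpha\ \text{for all }t,t'\}.
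$$

**Assumptions.** The following conditions are in force throughout.

- **(A)** (Measurability). $K$ is measurable and $\mathcal H$ is separable.
- **(B)** (Normalization). $K(x,x)\le1$ for all $x$, and $\lambda=1$.
- **(C)** (Bounded labels). $\mathcal Y=[-1,1]\times[-B,B]$ for some $B\ge0$.
- **(D)** (Outer loss). $\ell_{out}$ is measurable and $1$-Lipschitz in its first argument, and $|\ell_{out}(0,y)|\le1$.

We assume no eigenvalue decay, no density, and no relation between $\mathbb P$ and $\mathbb Q$.

*Remark 2.1.* The case $K(x,x)\le\kappa$ and $\lambda>0$ reduces to (B) by rescaling, with $\phi$ replaced by $t\mapsto(\lambda/\kappa)\phi(\kappa t/\lambda)$. This changes $B$ and $M$, preserves $\Phi_0$, and multiplies RKHS errors by $\sqrt\kappa/\lambda$.

### 2.2 Examples of (KBO) in machine learning

**Surrogate loss selection.** With $s\in\{-1,1\}$ and $b=0$, the inner problem trains a classifier with the margin loss $\phi$. The class $\Phi_0$ contains the hinge and logistic losses, together with their shifts and mixtures.

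**Robust regression under distribution shift.** With $s=1$, the variable $b$ is a response and $\phi$ acts on residuals. The class $\Phi_0$ contains the quantile, $\epsilon$-insensitive and normalized Huber losses. The outer problem selects the loss whose fit on $\mathbb P$ transfers best to $\mathbb Q$.

## 3 Finite-sample approximation of (KBO)

### 3.1 Value function: plug-in estimator

Let $\mathbb P_n$ and $\mathbb Q_m$ be the empirical measures of two independent i.i.d. samples. Substituting them for $\mathbb P$ and $\mathbb Q$ defines the inner solution $\hat h_\phi$ and the plug-in value function $\widehat{\mathcal F}(\phi)$.

**What existing results give.** For a fixed loss, $\mathbb E\|\hat h_\phi-h^\star_\phi\|_{\mathcal H}\le n^{-1/2}$ follows from classical stability results [17, Chapter 5]. The uniform bound of [5] does not apply to $\Phi_\alpha$, and we know of no published rate for inner solutions over this class. A first rate can be assembled from standard tools. Two losses at uniform distance $\rho^2$ have solutions at distance $O(\rho)$, and convex Lipschitz functions on an interval have entropy $O(1/\rho)$ at that scale [4]. Stability [3] and a union bound then give $\rho+(\rho n)^{-1/2}$, that is, $n^{-1/3}$.

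**Relation to omniprediction and generalized linear models.** Omniprediction also considers all convex Lipschitz losses at once [11]. It asks for a small risk under each loss, whereas (KBO) evaluates each minimizer under a different criterion and so depends on its location. Dimension-free uniform bounds are known for gradients of smooth generalized linear models [9] and for compositions with an unknown Lipschitz link [10]. These are the closest antecedents of Theorem 4.3 below, which concerns smooth losses.

### 3.2 Size of the set of inner solutions

**Proposition 3.1** (Entropy of the solution set). *There is an absolute constant $C$ such that, for every $\mathbb P$ and every $0<\rho\le2$, the set $\{h^\star_\phi:\phi\in\Phi_0\}$ can be covered by $\exp(C\rho^{-2/3})$ subsets of $\mathcal H$ of diameter at most $\rho$.*

The proof is in Appendix B. The exponent $2/3$ cannot be lowered (Remark D.2).

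## 4 Generalization bounds for (KBO)

### 4.1 Maximal inequalities and their optimality

Define

$$
\tau_n=\begin{cases}n^{-3/(7-5\alpha)},&0\le\alpha<1/5,\\ n^{-1/2},&1/5\le\alpha\le1.\end{cases}
$$

**Theorem 4.1** (Maximal inequalities). *For $\alpha\in[0,1]\setminus\{1/5\}$,*

$$
\mathbb E\sup_{\phi\in\Phi_\alpha}\|\hat h_\phi-h^\star_\phi\|_{\mathcal H}\le C\tau_n,\qquad 
\mathbb E\sup_{\phi\in\Phi_\alpha}|\widehat{\mathcal F}(\phi)-\mathcal F(\phi)|\le C\Big(\tau_n+\frac1{\sqrt m}\Big).
$$

*The constant depends only on $(\alpha,M,B)$ and is absolute when $\alpha=0$. For $\alpha=1/5$, the bounds hold with $\tau_n\log(en)$ in place of $\tau_n$.*

In particular, a loss that minimizes $\widehat{\mathcal F}$ up to $m^{-1/2}$ has an expected excess outer risk of the order of the second bound. The next theorem gives the matching lower bound.

**Theorem 4.2** (Minimax lower bound). *Let $\alpha\in[0,1]$. There are $c>0$ and $n_0$, depending only on $(\alpha,M)$, such that the following holds for $n\ge n_0$ and $m\ge1$. Let $K$ be the linear kernel on the unit ball of $\mathbb R^p$, with $p\ge n^{1/5}+2$, and let $\ell_{out}(v,y)=(1-sv)_+$. For every rule that selects $\hat\phi\in\Phi_\alpha$ from the two samples, there are $\mathbb P$ and $\mathbb Q$, with $s\in\{-1,1\}$ and $b=0$, such that*

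$$
\mathbb E\,\mathcal F(\hat\phi)-\inf_{\phi\in\Phi_\alpha}\mathcal F(\phi)\ \ge\ c\Big(\tau_n+\frac1{\sqrt m}\Big).
$$

*Moreover, every estimator of $\mathcal F$ has worst-case expected uniform error at least $c(\tau_n+m^{-1/2})$. For estimators of $\phi\mapsto h^\star_\phi$, this error is at least $c\tau_n$.*

**Role of the two samples.** Learning the best convex Lipschitz loss to accuracy $\epsilon$ takes $\Theta(\epsilon^{-7/3})$ inner samples and $\Theta(\epsilon^{-2})$ outer samples. The symmetry between $n$ and $m$ found in [5] therefore breaks down, and the extra cost falls on the *training* sample.

**Role of $\lambda$.** By Remark 2.1, the minimax rate for the inner solutions over $\Phi_0$ is $\sqrt\kappa\,\lambda^{-1}n^{-3/7}$, up to absolute constants.

### 4.2 General proof strategy

**Step 1: a contraction argument for the entropy.** Consider a set of losses whose solutions have diameter $\rho$. With $O(k)$ bits, we locate the predictions to within $\rho/\sqrt k$. With $O(k)$ more bits, we locate $\phi'$ to within $1/k$ near those predictions. Strong convexity bounds the new squared diameter by the product $\rho k^{-3/2}$, and iterating gives Proposition 3.1.

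**Step 2: an energy estimate.** Within one of the resulting cells, the product of the change in prediction and the change in slope has mean absolute value $O(k^{-3})$. Hence few data points can change slope substantially while moving by more than $k^{-3}$. This is stronger than the accuracy $k^{-2}$ available for the predictions alone.

**Step 3: localized chaining.** For $\alpha=0$ and a target accuracy $\eta$, Step 2 leaves an effective dimension $k=\eta^{-1/3}$. Solving $\eta=\sqrt{k/n}$ gives $n^{-3/7}$.

**Step 4: a matching construction.** We use $k$ separate pieces of the loss as switches. Each switch moves one group of data points across a sharp bend of the loss, by a distance $k^{-3}$ when $\alpha=0$. Selecting a good loss then requires estimating one mean per group.

### 4.3 Applications to empirical bilevel gradient methods

Gradient methods work with a parametrization $\omega\in\mathbb R^d\mapsto\phi_\omega\in\Phi_1$. Write $\mathcal F(\omega)$ for $\mathcal F(\phi_\omega)$.

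**Theorem 4.3** (Dimension-free gradient bound). *Suppose that $(\omega,t)\mapsto\phi_\omega(t)$ is $C^3$, and that $|\phi_\omega'''|$, $\|\partial_\omega\phi_\omega'\|$, $\|\partial_\omega\phi_\omega''\|$ and $\|\partial^2_\omega\phi_\omega'\|_{\rm op}$ are at most $M$. Suppose that $\ell_{out}$ is $C^3$ in $v$, with jointly continuous derivatives and $|\partial_v^2\ell_{out}|\le M$. Then*

$$
\mathbb E\sup_{\omega\in\mathbb R^d}\|\nabla\widehat{\mathcal F}(\omega)-\nabla\mathcal F(\omega)\|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big),
$$

*where $C$ depends only on $(M,B)$. Gradient descent on $\widehat{\mathcal F}$, with a step size depending only on $M$, satisfies*

$$
\mathbb E\min_{i\le t}\|\nabla\mathcal F(\omega_i)\|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt m}+\frac1{\sqrt{t+1}}\Big).
$$

For example, the theorem covers softmax mixtures of any number of base losses in $\Phi_1\cap C^3$ with uniformly bounded third derivatives.

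## 5 Conclusion and perspectives

**Summary.** Kernel bilevel optimization remains learnable when the outer variable is an arbitrary convex Lipschitz loss. The plug-in estimator is minimax optimal, with inner rate $n^{-3/7}$, and the parametric rate returns above the Hölder exponent $1/5$.

**Limitations and future work.** At $\alpha=1/5$, our bounds differ by a factor $\log n$. The lower bound uses a dimension that grows with $n$, so particular kernels may allow faster rates. The results concern the regularized population problem, and they do not provide an efficient global minimizer of $\widehat{\mathcal F}$. Convex losses of several variables, as in multiclass classification, are not covered.

# Appendices

**Roadmap.** Appendix A lists the external results. Appendix B proves Proposition 3.1 and the energy estimate. Appendices C, D and E prove Theorems 4.1, 4.2 and 4.3.

**Notations.** We write $\|\cdot\|$ for the norm of $\mathcal H$ and set $X=sK(x,\cdot)$, so that $\|X\|\le1$. For a distribution $\mu$, $\mu g$ is the integral of $g$ and $\|g\|_q$ is its $L^q(\mu)$ norm. Covering numbers are denoted by $N$. Constants $C$ may change from line to line; they depend only on $(\alpha,M,B)$ and are absolute when $\alpha=0$. Finally, set

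$$
a=\frac{3\alpha}{1+\alpha},\qquad\text{so that}\quad a<\tfrac12\iff\alpha<\tfrac15 .
$$

## A Auxiliary Results

**(T1) Dual Sudakov inequality** [13, Section 3.3]. Let $\mathsf p$ be a seminorm on a Euclidean space and $G$ a standard Gaussian vector. The unit ball satisfies $\log N(\epsilon,\mathsf p)\le C(\mathbb E\,\mathsf p(G)/\epsilon)^2$.

For $\mathsf p(u)=\|\langle u,X\rangle\|_4$, we have $\mathbb E\,\mathsf p(G)\le3^{1/4}$ in every finite-dimensional subspace of $\mathcal H$. Apply the inequality to the spans of finite packings. For $k\ge1$, it shows that a subset of $\mathcal H$ of diameter $\rho$ splits into $e^{Ck}$ parts of $\mathsf p$-diameter at most $\rho/\sqrt k$.

**(T2) Monotone functions** [18, Theorem 2.7.5]. For every probability measure $\nu$ on $\mathbb R$, the nondecreasing functions $\mathbb R\to[-1,1]$ satisfy $\log N(\epsilon,L^2(\nu))\le C/\epsilon$.

**(T3) Chaining** [19, Theorem 8.1.6]. Suppose a separable process satisfies $\Pr(|Z_g-Z_{g'}|>t\,\mathsf d(g,g'))\le2e^{-t^2/2}$ for all $t>0$. Then, with probability at least $1-2e^{-t^2}$,

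$$
\sup_{g,g'}|Z_g-Z_{g'}|\le C\int_0^\infty\sqrt{\log N(\epsilon,\mathsf d)}\,d\epsilon+Ct\operatorname{diam}_{\mathsf d}.
$$

By [14, Theorem 3.5], the hypothesis holds for $Z_g=\|\sum_i\sigma_iv_i(g)\|$, where the $\sigma_i$ are independent uniform signs, the $v_i(g)$ lie in a Hilbert space, and $\mathsf d(g,g')^2=\sum_i\|v_i(g)-v_i(g')\|^2$.

## B Preliminary Results

Let $h_\phi(\mu)$ be the inner solution under an arbitrary distribution $\mu$. The data term is $1$-Lipschitz in $h$, so $\|h_\phi(\mu)\|\le1$. Adding the strong convexity inequalities for two losses gives

$$
\|h_\phi(\mu)-h_{\tilde\phi}(\mu)\|^2\le2\sup_{|t|\le B+1}|\phi(t)-\tilde\phi(t)|.\tag{1}
$$

By mollification and (1), it suffices to consider $C^1$ losses, which we do from now on. Suprema over losses can also be restricted to a countable dense family.

Fix $\mu$. To a loss $\phi$ we attach

$$
\psi=\phi',\qquad h=h_\phi(\mu),\qquad r=\langle h,X\rangle-b,\qquad\xi=\psi(r).
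$$

The optimality condition is $h=-\mu[\xi X]$. Objects attached to a second loss $\tilde\phi$ carry a tilde. For $\eta\ge0$, define two functions of the data point:

$$
V=(\xi-\tilde\xi)(r-\tilde r),\qquad J_\eta=\int_{\min(r,\tilde r)-\eta}^{\max(r,\tilde r)+\eta}|\psi(t)-\tilde\psi(t)|\,dt .
$$

**Lemma B.1** (Energy estimate). *We have $\|h-\tilde h\|^2\le\mu J_0$ and $\mu|V|\le2\mu J_0$.*

*Proof.* If $\tilde r\le t\le r$, monotonicity gives $\xi-\tilde\xi\ge\psi(t)-\tilde\psi(t)$. Integrating over $t$ yields $V\ge-J_0$. The case $r\le\tilde r$ is symmetric. The optimality conditions give $\mu V=-\|h-\tilde h\|^2$. Hence $\mu V_++\|h-\tilde h\|^2=\mu V_-\le\mu J_0$. ∎

**Lemma B.2.** *Let $\Gamma$ be a set of losses with $\|r-\tilde r\|_4\le\gamma$ for all pairs in $\Gamma$, where $\gamma>0$. For $k\ge1$, it splits into $e^{Ck}$ cells within which $\mu J_\gamma\le\gamma/k$.*

*Proof.* Let $\bar r$ be the residual of one member of $\Gamma$. Let $\nu$ be the law of $\bar r+\gamma Z$, where $Z$ is an independent standard Cauchy variable. For a pair in $\Gamma$, put

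$$
S=1+\frac{|r-\bar r|+|\tilde r-\bar r|}{\gamma},\qquad\text{so that}\quad\|S\|_4\le3 .
$$

The interval defining $J_\gamma$ lies in $[\bar r-\gamma S,\bar r+\gamma S]$. Therefore

$$
J_\gamma\le\pi\gamma(1+S^2)\,\mathbb E_Z|\psi-\tilde\psi|(\bar r+\gamma Z).
$$

By the Cauchy–Schwarz inequality, $\mu J_\gamma\le10\pi\gamma\|\psi-\tilde\psi\|_{L^2(\nu)}$. The measure $\nu$ does not depend on the pair, so (T2) provides $e^{Ck}$ cells of $L^2(\nu)$-diameter at most $1/(10\pi k)$. ∎

*Proof of Proposition 3.1.* Take a set of losses whose solutions have diameter at most $\rho\le2$, and let $k=(4/\rho)^{2/3}$. Split it by (T1), and then by Lemma B.2 with $\gamma=\rho/\sqrt k$. This gives $e^{Ck}$ cells, and in each of them Lemma B.1 yields

$$
\|h-\tilde h\|^2\le\rho k^{-3/2}=\rho^2/4 .
$$

Halving the diameter thus multiplies the number of cells by at most $\exp(C\rho^{-2/3})$. Start from $\rho=2$ and sum the geometric series. By (1), the closures of the resulting sets also cover the solutions for nonsmooth losses. ∎

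**Proposition B.3** (Partition of the losses). *For $k\ge1$ and $\eta\in[0,1]$, the class $\Phi_\alpha$ splits into $e^{Ck}$ cells within which*

$$
\|h-\tilde h\|\le k^{-3/2},\qquad\|r-\tilde r\|_4\le k^{-2},\qquad\mu J_\eta\le k^{-3}+\eta/k.\tag{2}
$$

*If $\alpha>0$, we can also require, pointwise,*

$$
|\xi-\tilde\xi|\le M|r-\tilde r|^\alpha+k^{-3/4}.\tag{3}
$$

*Proof.* Apply successively Proposition 3.1 under $\mu$ with $\rho=k^{-3/2}$, then (T1), then Lemma B.2 with $\gamma=k^{-2}+\eta$. This gives (2).

For (3), let $\zeta=k^{-3/4}/3$ and take a grid of $[-B-1,B+1]$ of mesh $(\zeta/M)^{1/\alpha}$. Record $\lfloor\psi/\zeta\rfloor$ on the grid. These sequences are monotone and take $O(1/\zeta)$ values, so their number is at most $\exp(C\zeta^{-1}\log(1/\zeta))\le e^{Ck}$. Two losses with the same record satisfy $|\psi-\tilde\psi|\le3\zeta$ on the interval, which implies (3). ∎

**Corollary B.4** (Entropy of the slopes). *For $k\ge1$, the set $\{\xi:\phi\in\Phi_\alpha\}$ has an $L^2(\mu)$-net of size $e^{Ck}$ and radius $Ck^{-\min(a,3/4)}$.*

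*Proof.* For $\alpha=0$ this follows from $|\xi|\le1$. Otherwise use Proposition B.3 with $\eta=0$. Wherever $|\xi-\tilde\xi|>2k^{-3/4}$, inequality (3) gives

$$
|\xi-\tilde\xi|^{1+1/\alpha}\le(2M)^{1/\alpha}|V| .
$$

Since $\mu|V|\le2k^{-3}$ and $1+1/\alpha\ge2$, we obtain $\|\xi-\tilde\xi\|_2\le Ck^{-a}+2k^{-3/4}$. ∎

## C Generalization Properties

### C.1 Entropy of the localized increments

For $u\in\mathcal H$, put $U=\langle u,X\rangle$ and

$$
f_{\phi,u}=\phi(r+U)-\phi(r),\qquad D=f_{\phi,u}-\xi U\ge0 .
$$

By optimality of $h$, the excess inner objective of $h+u$ under $\mu$ equals $\frac12\|u\|^2+\mu D$. For $0<\eta\le1$, define

$$
\mathcal G_\eta=\{f_{\phi,u}:\ \phi\in\Phi_\alpha,\ \|u\|^2+2\mu D\le\eta^2\}.
$$

**Proposition C.1.** *Let $\alpha\le1/5$ and $H(\epsilon)=\log N(C_0\epsilon\eta,\mathcal G_\eta,L^2(\mu))$, with $C_0$ a sufficiently large constant. Then*

$$
H(\epsilon)\le C\big(\epsilon^{-2}+\eta^{-(1-\alpha)/3}\epsilon^{-2/3}\big)\qquad\text{for }0<\epsilon\le1,\tag{4}
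$$

$$
H(\epsilon)\le C\epsilon^{-1/a}\qquad\text{for }\alpha>0\text{ and }\eta^\alpha\le\epsilon\le1.\tag{5}
$$

*Proof.* Choose a representative $\tilde\phi$ in each cell of Proposition B.3, with $k$ specified below. We approximate $f_{\phi,u}$ by either $\tilde\xi U$ or $f_{\tilde\phi,u}$. Both are pointwise $1$-Lipschitz in $U$. By (T1), discretizing $u$ to accuracy $\epsilon\eta$ therefore adds only $C\epsilon^{-2}$ to the entropy. Note that $|U|\le\eta$.

**Bound (4) for $\epsilon\ge\eta^{1/3}$.** Let

$$
w=f_{\phi,u}-\tilde\xi U=D+(\xi-\tilde\xi)U .
$$

We first bound $\mu|w|$. Convexity of $\tilde\phi$ and of $\phi$ gives

$$
\phi(r+U)-\phi(\tilde r)\ge\tilde\xi(r+U-\tilde r)-J_\eta,\qquad\phi(\tilde r)-\phi(r)\ge\xi(\tilde r-r).
$$

Adding these yields $w\ge-V-J_\eta$, so $\mu w_-\le3\mu J_\eta$ by Lemma B.1. The optimality conditions give

$$
\mu w=\mu D-\langle h-\tilde h,u\rangle\le\eta^2+\eta k^{-3/2}.
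$$

Since $|w|=w+2w_-$, Lemma B.1 and (2) imply

$$
\mu(|w|+D+|V|)\le C(\eta^2+\eta/k+k^{-3}).\tag{6}
$$

Next, we claim the pointwise bound

$$
w^2\le C\eta^{1+\alpha}(|w|+D+|V|)+C\eta^2/k.\tag{7}
$$

For $\alpha=0$ it follows from $|w|\le2\eta$. For $\alpha>0$ we have $D\le M\eta^{1+\alpha}$, and there are two cases.

- If $|r-\tilde r|\le\eta$, then (3) gives $|w|\le2M\eta^{1+\alpha}+\eta k^{-3/4}$. Hence $w^2\le4M\eta^{1+\alpha}|w|+\eta^2/k$.
- If $|r-\tilde r|>\eta$, then (3) gives $|\xi-\tilde\xi|\le M\eta^{\alpha-1}|r-\tilde r|+k^{-3/4}$. Hence $(\xi-\tilde\xi)^2\le2M\eta^{\alpha-1}|V|+1/k$. We conclude with $w^2\le2D^2+2\eta^2(\xi-\tilde\xi)^2$.

Combining (6) and (7),

$$
\|w\|_2^2\le C\eta^2\big(\eta+1/k+\eta^{\alpha-1}k^{-3}\big).
$$

For $k=\epsilon^{-2}+\eta^{-(1-\alpha)/3}\epsilon^{-2/3}$, the right side is at most $C\eta^2\epsilon^2$.

**Bound (4) for $\epsilon<\eta^{1/3}$.** Take $k=\epsilon^{-2}$. Changing first the loss and then the residual gives

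$$
|f_{\phi,u}-f_{\tilde\phi,u}|\le\min(J_\eta,2\eta)+2|r-\tilde r| .
$$

By (2), $\|r-\tilde r\|_2\le\epsilon^4\le\epsilon\eta$ and $\mu J_\eta\le2\eta\epsilon^2$. Using $\min(J_\eta,2\eta)^2\le2\eta J_\eta$, we get $\|f_{\phi,u}-f_{\tilde\phi,u}\|_2\le4\epsilon\eta$.

**Bound (5).** Take $\tilde\xi$ from the net of Corollary B.4 with $k=\epsilon^{-1/a}\ge\epsilon^{-2}$. Then $\|w\|_2\le M\eta^{1+\alpha}+C\eta k^{-a}\le C\epsilon\eta$. ∎

### C.2 Proof of Theorem 4.1

We first compare $\mathbb P_n$ with $\mathbb P_{2n}$ by the classical swapping argument. Condition on $2n$ observations $z_1,\dots,z_{2n}$ and put $\mu=\mathbb P_{2n}$. Swapping $z_i$ and $z_{n+i}$ at random preserves both $\mu$ and the law of the sample. We may therefore take $\mathbb P_n=\mu+W$, where

$$
Wg=\frac1{2n}\sum_{i=1}^n\sigma_i\big(g(z_i)-g(z_{n+i})\big).
$$

Both $g\mapsto Wg$ and $g\mapsto\|W[gX]\|$ satisfy (T3) with $\mathsf d(g,g')=\|g-g'\|_2/\sqrt n$. Also, $|Wg|\le\|g\|_2$. Set

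$$
\Delta_n=\sup_{\phi\in\Phi_\alpha}\|h_\phi(\mathbb P_n)-h_\phi(\mu)\| .
$$

**Case $\alpha>1/5$.** The gradient of the $\mathbb P_n$-objective at $h_\phi(\mu)$ is $W[\xi X]$. Strong convexity gives $\Delta_n\le\sup_\phi\|W[\xi X]\|$. Since $\min(a,3/4)>1/2$, the entropy integral from Corollary B.4 converges. Thus $\mathbb E\Delta_n\le C/\sqrt n$.

**Case $\alpha\le1/5$.** Let $n^{-1/2}\le\eta\le1$. Apply (T3) to a net of $\mathcal G_\eta$ of radius $C\eta/\sqrt n$ containing $0$, and bound the remainder by $|Wg|\le\|g\|_2$. With probability at least $1-2e^{-t^2}$,

$$
\sup_{f\in\mathcal G_\eta}|Wf|\le\frac{C\eta}{\sqrt n}\Big(1+t+\int_0^1\sqrt{H(\max(\epsilon,n^{-1/2}))}\,d\epsilon\Big).
$$

Use (4) below $\eta^\alpha$ and (5) above it. Each part of the integral is at most $C(\eta^{(5\alpha-1)/6}+\log(en))$. Consequently, $\sup_{\mathcal G_\eta}|Wf|<\eta^2/2$ on this event for

$$
\eta=C'\Big(\tau_n+\frac{\log(en)+t}{\sqrt n}\Big),
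$$

with $C'$ large enough. If this value exceeds $1$, we simply use $\Delta_n\le2\le2\eta$.

On the same event, suppose that some $h_\phi(\mathbb P_n)$ has excess $\mu$-objective larger than $\eta^2/2$. The segment joining it to $h=h_\phi(\mu)$ contains a point $h+u$ with excess exactly $\eta^2/2$, so $f_{\phi,u}\in\mathcal G_\eta$. By convexity, the $\mathbb P_n$-objective at $h+u$ is at most its value at $h$. This means $\eta^2/2+Wf_{\phi,u}\le0$, a contradiction. Hence $\Delta_n\le\eta$. Integrating over $t$ gives

$$
\mathbb E\Delta_n\le C\big(\tau_n+\log(en)/\sqrt n\big).
$$

For $\alpha<1/5$, the second term is absorbed by the first.

**Passing to the population.** For a fixed loss, with $\xi$ computed under $\mathbb P$, strong convexity gives

$$
\|h_\phi(\mathbb P_{2^jn})-h^\star_\phi\|\le\|(\mathbb P_{2^jn}-\mathbb P)[\xi X]\| .
$$

The right side tends to zero almost surely as $j\to\infty$. Using a countable dense family of losses, we obtain

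$$
\sup_\phi\|\hat h_\phi-h^\star_\phi\|\le\sum_{j\ge0}\Delta_{2^jn}.
$$

Taking expectations proves the first inequality. For the second, (D) gives

$$
|\widehat{\mathcal F}(\phi)-\mathcal F(\phi)|\le\|\hat h_\phi-h^\star_\phi\|+\sup_{\|h\|\le1}\big|(\mathbb Q_m-\mathbb Q)\,\ell_{out}(h(x),y)\big| .
$$

The last term has expectation at most $C/\sqrt m$, by symmetrization and the contraction inequality [13, Theorem 4.12]. ∎

## D Lower Bounds

All solutions satisfy $|h(x)|\le1$, so the hinge outer loss equals $1-sh(x)$. Write $F=\mathcal F-1$. By (1), we may assume that $\hat\phi$ is $C^1$.

### D.1 Construction for $\alpha<1/5$

Let $e_*,e_0,e_1,\dots,e_k$ be orthonormal, with $k$ large, and set

$$
A=2^{-11}k^{-a},\qquad\delta=64k^{a-1},\qquad\gamma=k^{a-3}.
$$

Then $A=2^{-11}\gamma^\alpha$, $A\delta=1/(32k)$ and $\delta=64k^2\gamma$, and $\delta\to0$ as $k\to\infty$.

For $\sigma\in\{-1,1\}^k$ and $\vartheta\in[0,1]$, let $\mathbb P_\sigma$ have labels $(s,b)=(1,0)$ and the following input atoms.

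| Atom | Location | Mass |
|---|---|---|
| switch $i$, for $1\le i\le2k$ | $\frac i{4k}e_*+\frac{(-1)^{i+1}}2e_{\lceil i/2\rceil}$ | $\frac1{4k}$ |
| probe $(j,\pm)$, for $1\le j\le k$ | $\delta e_j\pm\frac12e_0$ | $\frac{1\pm\vartheta\sigma_j}{4k}$ |

Let $\mathbb P^0$ be the distribution obtained for $\vartheta=0$. Let $\mathbb Q$ be the point mass at $x=e_0$, $(s,b)=(-1,0)$. Then $F_\sigma(\phi)=\langle h_\phi(\mathbb P_\sigma),e_0\rangle$.

**Lemma D.1** (Setting the switches). *Let $k$ be large enough, let $\beta\in\{0,1\}^k$, and put*

$$
h_0=\frac\vartheta{4k}\sum_{j=1}^k\sigma_j(1-A\beta_j),\qquad h_j=\frac\delta{2k}+\frac{\beta_j}{64k^2}\quad(1\le j\le k).
$$

*If $|h_0|\le\gamma/2$, there is $\phi\in\Phi_\alpha$ with $\langle h_\phi(\mathbb P_\sigma),e_j\rangle=h_j$ for $0\le j\le k$.*

*Proof.* Prescribe the slopes

$$
\xi_{j,\pm}=-1+A\beta_j,\qquad\xi_{2j-1}=-1+A+\frac{j-1}{4k},\qquad\xi_{2j}=\xi_{2j-1}+\frac{\beta_j}{4k}.
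$$

They lie in $[-1,-1/2]$. Define $h=-\mathbb P_\sigma[\xi X]$. Summing over the atoms gives the stated $h_0$, the bound $h_*:=\langle h,e_*\rangle\ge1/16$, and

$$
\langle h,e_j\rangle=\frac{\beta_j}{32k^2}+\frac{\delta(1-A\beta_j)}{2k}=h_j .
$$

It remains to find a loss with these slopes at the margins $\langle h,X\rangle$.

Probe $(j,\pm)$ has margin $\delta^2/(2k)+\beta_j\gamma\pm h_0/2$. The probes with $\beta_j=1$ therefore lie at least $\gamma/2$ to the right of those with $\beta_j=0$, and all probe margins are $o(1/k)$. Switch $i$ has margin $ih_*/(4k)+o(1/k)$, uniformly in $i$. For large $k$, the switches thus follow the probes in increasing order, with gaps at least $1/(128k)$.

Let $\psi_1$ rise linearly from $0$ to $A$ on the interval $\delta^2/(2k)+[\gamma/4,3\gamma/4]$. Let $\psi_2$ interpolate linearly the values $\xi_i+1-A$ at the switch margins. Extend both as constants outside these ranges.

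Both functions are nondecreasing. The $\alpha$-Hölder constant of $\psi_1$ is at most $2^{-10}$. The function $\psi_2$ is $32$-Lipschitz with values in $[0,1/4]$, so its $\alpha$-Hölder constant is at most $128^\alpha/4<2/3$. Hence a primitive $\phi$ of $-1+\psi_1+\psi_2$ belongs to $\Phi_\alpha$. It has the prescribed slopes, so $h$ satisfies its optimality condition. ∎

*Remark D.2.* Take $\alpha=\vartheta=0$. By the Varshamov–Gilbert bound, there are $e^{ck}$ vectors $\beta$ at pairwise Hamming distance at least $k/4$. Their solutions are $k^{-3/2}/128$-separated, so the exponent in Proposition 3.1 is sharp.

### D.2 Proof of Theorem 4.2

Suppose first that $\alpha<1/5$. For a small constant $c_1\in(0,1)$, choose

$$
k=\lfloor n^{1/(7-4a)}\rfloor\le n^{1/5},\qquad l\text{ a power of two in }[c_1k/2,\,c_1k],\qquad\vartheta=\sqrt{l/n}.
$$

Since $k^{7-4a}\le n$, we have $\vartheta A\le\gamma$. For fixed $c_1$, we also have $\vartheta A\asymp\gamma\asymp n^{-3/(7-5\alpha)}$. Draw $\sigma$ uniformly at random.

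**The best loss.** By Chebyshev's inequality, the event $|\sum_j\sigma_j|\le Ak/8$ has probability at least $1-64/(A^2k)$. This exceeds $1/2$ for large $n$, because $a<1/2$. On this event, the choice $\beta_j=\mathbf 1\{\sigma_j=1\}$ gives

$$
-\tfrac12\vartheta A\le h_0\le-\tfrac5{64}\vartheta A,
$$

so Lemma D.1 applies. Off this event, the zero loss gives $F_\sigma=0$. Therefore

$$
\mathbb E\inf_{\phi\in\Phi_\alpha}F_\sigma(\phi)\le-\tfrac5{128}\vartheta A.\tag{8}
$$

**A selected loss.** The distribution $\mathbb P^0$ is invariant under the reflection $e_0\mapsto-e_0$, so $h_\phi(\mathbb P^0)$ is orthogonal to $e_0$. Under $\mathbb P^0$, the two probes of index $j$ thus have a common slope $q_j(\phi)$. The gradient of the $\mathbb P_\sigma$-objective at $h_\phi(\mathbb P^0)$ equals $\frac\vartheta{4k}\langle\sigma,q(\phi)\rangle e_0$. By strong convexity,

$$
|F_\sigma(\phi)|\le\frac\vartheta{4k}\,|\langle\sigma,q(\phi)\rangle|.\tag{9}
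$$

We bound the right side at $\hat\phi$ by combining chaining with an information inequality, in the spirit of [1, 16]. Apply Corollary B.4 under $\mathbb P^0$. For each $i=1,2,4,\dots,l$, it gives a net of $\{q(\phi):\phi\in\Phi_\alpha\}\subset\mathbb R^k$ with $e^{Ci}$ points and Euclidean radius $C\sqrt k\,i^{-a}$. These nets do not depend on $\sigma$.

Let $q^{(i)}$ be the point of the $i$-th net closest to $q(\hat\phi)$. Write $q^{(l)}$ as $q^{(1)}$ plus the increments $q^{(i)}-q^{(i/2)}$. The maximal inequality for finitely many Rademacher sums gives

$$
\mathbb E|\langle\sigma,q^{(l)}\rangle|\le C\sqrt k\sum_{i=1,2,4,\dots,l}i^{1/2-a}\le C\sqrt k\,l^{1/2-a}.
$$

The remainder $v=q(\hat\phi)-q^{(l)}$ is a function of the data, with norm at most $R=C\sqrt k\,l^{-a}$. Consider the reference law under which the inner sample is drawn from $\mathbb P^0$, independently of $\sigma$. Under it, $\mathbb Ee^{t|\langle\sigma,v\rangle|}\le2e^{t^2R^2/2}$. The Kullback–Leibler divergence of the true joint law from the reference law is at most

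$$
n\,\chi^2(\mathbb P_\sigma\,\|\,\mathbb P^0)=n\vartheta^2/2=l/2 .
$$

The Donsker–Varadhan inequality, optimized over $t$, yields

$$
\mathbb E|\langle\sigma,v\rangle|\le R\sqrt{l+2\log2}\le C\sqrt k\,l^{1/2-a}.
$$

Substituting both bounds into (9),

$$
\mathbb E|F_\sigma(\hat\phi)|\le C\vartheta A\,c_1^{1/2-a},
$$

where $C$ does not depend on $c_1$. Choose $c_1$ so that this is at most $\vartheta A/128$. Together with (8), the excess risk averaged over $\sigma$ is at least $\vartheta A/32\ge c\tau_n$.

**The parametric terms.** Now let $\alpha\in[0,1]$ and $\sigma\in\{-1,1\}$. Take $x=e_0$ and $b=0$ at both levels. At the inner level, let $s\in\{-1,1\}$ have mean $\sigma\vartheta$, with $\vartheta=1/(2\sqrt n)$. At the outer level, let $s=1$.

Then $F_{-1}=-F_1$, and one of the linear losses $\phi(t)=\pm t$ gives $F_\sigma=-\vartheta$. For every loss, the two excess risks are therefore nonnegative and sum to at least $2\vartheta$. The two laws of the sample have Kullback–Leibler divergence at most $3n\vartheta^2<1$. Le Cam's two-point argument gives the lower bound $c/\sqrt n$. Exchanging the roles of the two levels gives $c/\sqrt m$.

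Taking the largest of these bounds proves the excess risk statement.

**Uniform estimation.** An approximate minimizer of any estimator $\widetilde{\mathcal F}$ has excess risk at most $2\sup|\widetilde{\mathcal F}-\mathcal F|$, plus an arbitrarily small tolerance. This proves the claim for $\mathcal F$. In the constructions giving $\tau_n$, the distribution $\mathbb Q$ is fixed and $\mathcal F(\phi)$ is a known $1$-Lipschitz function of $h^\star_\phi$. The claim for the inner solutions follows. ∎

## E Generalization for Bilevel Gradient Methods

*Proof of Theorem 4.3.* Let $r_\omega=\langle h^\star_\omega,X\rangle-b$. By [5, Propositions 2.2 and 3.1], $\nabla\mathcal F=-GT^{-1}g$, where

$$
G=\mathbb P[\partial_\omega\phi'_\omega(r_\omega)\otimes X],\qquad T=\mathrm{Id}+\mathbb P[\phi''_\omega(r_\omega)X\otimes X],
$$

$$
g=\mathbb Q[\partial_v\ell_{out}(h^\star_\omega(x),y)K(x,\cdot)] .
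$$

The same formula gives $\nabla\widehat{\mathcal F}$, with $\mathbb P_n$, $\mathbb Q_m$ and $\hat h_\omega$. In both cases $\|G\|_{\rm op}\le M$, $\|T^{-1}\|_{\rm op}\le1$ and $\|g\|\le1$. Hence

$$
\|\nabla\widehat{\mathcal F}-\nabla\mathcal F\|\le\|\hat G-G\|_{\rm op}+M\|\hat T-T\|_{\rm op}+M\|\hat g-g\| .
$$

Replacing $\hat h_\omega$ by $h^\star_\omega$ in the empirical quantities costs $C\|\hat h_\omega-h^\star_\omega\|$. By Theorem 4.1 with $\alpha=1$, the supremum of this cost has expectation at most $C/\sqrt n$.

The three remaining errors are bounded by the suprema of

$$
\|(\mathbb P_n-\mathbb P)[\chi(r_\omega)X]\|,\qquad\|(\mathbb P_n-\mathbb P)[\chi(r_\omega)X\otimes X]\|_{\rm HS},
$$

$$
\|(\mathbb Q_m-\mathbb Q)[\partial_v\ell_{out}(h^\star_\omega(x),y)K(x,\cdot)]\|,
$$

taken over $\omega$ and over all $M$-Lipschitz functions $\chi:[-B-1,B+1]\to[-M,M]$. Indeed, these functions include $\phi''_\omega$, and they include $\langle e,\partial_\omega\phi'_\omega\rangle$ for every unit vector $e\in\mathbb R^d$.

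The functions $\chi$ have entropy $C/\epsilon$ in the uniform norm. By Proposition 3.1, each class of scalar multipliers above therefore has uniform-norm entropy at most $C(\epsilon^{-1}+\epsilon^{-2/3})$, whatever $d$ is. Symmetrization and (T3) bound the expected suprema by $C/\sqrt n$, $C/\sqrt n$ and $C/\sqrt m$. This proves the first inequality.

Finally, $\omega\mapsto\hat h_\omega$ is $M$-Lipschitz, since its Jacobian has norm $\|\hat G\hat T^{-1}\|_{\rm op}$. Thus $\hat G$, $\hat T$ and $\hat g$ are $(M+M^2)$-Lipschitz, and $\nabla\widehat{\mathcal F}$ is $L$-Lipschitz with $L$ depending only on $M$. Since $|\widehat{\mathcal F}|\le2$, the descent lemma with step size $1/L$ gives

$$
\min_{i\le t}\|\nabla\widehat{\mathcal F}(\omega_i)\|^2\le\frac{8L}{t+1}.
$$

Combining this with the first inequality completes the proof. ∎
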